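# A short proof of the dimension theorem and a corrected facet theorem for the berth allocation problem with tides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marenco stated, without proofs, a minimal equation system for a formulation of the berth allocation problem with tides, and a facet theorem for its four reinforced tide inequalities. We treat both statements with one elementary lemma, which uses an empty berth to separate the ships from each other. We prove the minimal equation system under the original hypothesis: one berth can be left empty, and any two ships fit in it in either order. We exclude only the degenerate case of an attention time equal to the whole horizon, in which the statement fails. The facet theorem turns out to be false as printed. Under its original hypothesis, which asks for two empty berths, we determine exactly when each of the four inequalities induces a facet.

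*Keywords:* berth allocation problem; tides; integer programming; polyhedral combinatorics

## 1. Introduction

The *berth allocation problem* asks where and when each ship calling at a port should be served [2]. In its static and discrete version, the ships are given in advance and the quay is a finite set of berths. At a tidal port, a ship may be unable to enter or leave at low water, and several models take this into account [1, 5, 9].

Marenco [6] proposed a mixed integer formulation in which all arrivals and departures occur at high tide, and began the study of its convex hull. We take Theorems 1 and 2 of [6] as its main results. The first gives the minimal equation system on which all the facet statements rest. The second asserts that four reinforced tide constraints induce facets; these constraints gave the largest improvement in the experiments of [6]. That paper omits its proofs and we know of no published ones, so a line-by-line comparison with an earlier proof is not possible.

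In this work we reduce both statements to questions about a single ship. The reduction takes four local changes to one schedule, and is carried out once for the polyhedron and its faces together. What remains is settled by one explicit list of time intervals. This proves Theorem 1 of [6] in every instance in which it is true. Theorem 2 of [6] cannot be proved as printed, since it has counterexamples. We prove a necessary and sufficient condition in its place, under the same hypothesis.

The tools are standard. Finding an affine hull by comparing nearby solutions is the usual indirect method [8, Chapter I.4]. Moving a ship to an empty berth is the analogue of giving a vertex an unused color, a familiar device for coloring polytopes (see, e.g., [3]). Related formulations with ordering variables are studied in [4, 7]. The model, the inequalities, and the statement of Theorem 1 are due to Marenco [6]. Our proofs use no result from these works.

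Section 2 recalls the formulation, Section 3 contains the proofs, and Section 4 gives the counterexamples.

## 2. The berth allocation problem with tides

Let $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$, and $T=\{1,\dots,p\}$ index the ships, the berths, and the high-tide periods. Ship $i$ has attention time $a_i\ge 0$. Period $t$ is the interval $[s_t,e_t]$, where $s_1<e_1<s_2<\dots<e_p$. Write $H=\bigcup_t[s_t,e_t]$ and $\mu=e_p-s_1$.

The variable $x_{ik}$ assigns ship $i$ to berth $k$, and $y_{ij}$ places $i$ before $j$. The arrival and departure times of $i$ are $l_i$ and $r_i$, and their periods are selected by $wl_{it}$ and $wr_{it}$. We keep the equation numbers of [6]. For all $i\ne j$ in $N$, $k\in M$, and $t\in T$, the formulation reads

$$
\begin{aligned}
&\min z &&(1)\\
&\textstyle\sum_k x_{ik}=1,\qquad \sum_t wl_{it}=1,\qquad \sum_t wr_{it}=1 &&(2)\text{–}(4)\\
&r_i\ge l_i+a_i &&(5)\\
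&r_i\le l_j+\mu(1-y_{ij}) &&(6)\\
&r_i\le z &&(7)\\
&x_{ik}+x_{jk}-1\le y_{ij}+y_{ji} &&(8)\\
&s_t-\mu(1-wl_{it})\le l_i\le e_t+\mu(1-wl_{it}) &&(9)\text{–}(10)\\
&s_t-\mu(1-wr_{it})\le r_i\le e_t+\mu(1-wr_{it}) &&(11)\text{–}(12)\\
&x_{ik},\ wl_{it},\ wr_{it},\ y_{ij}\in\{0,1\}. &&(13)\text{–}(15)
\end{aligned}
$$

A *solution* is a vector satisfying (2)–(15), and $P$ is the convex hull of the solutions.

A *stay* of ship $i$ is a pair $(l,r)\in H\times H$ with $r\ge l+a_i$. A stay determines its two periods, so we identify it with the vector $u_i=(l_i,r_i,wl_i,wr_i)\in\mathbb R^{2+2p}$. Let $S_i$ be the set of stays of $i$.

Since all arrivals and departures lie in $[s_1,e_p]$, each constraint containing $\mu$ is void when its binary variable is $0$. A solution therefore consists of a berth and a stay for every ship, a number $z\ge\max_i r_i$, and a binary vector $y$ such that

- $y_{ij}=1$ only if $r_i\le l_j$;
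- $y_{ij}+y_{ji}\ge1$ whenever $i$ and $j$ share a berth.

Note that the constraints allow $y_{ij}=1$ for ships in different berths.

## 3. Polyhedral exploration

For $q\in\{1,2\}$, we consider the following hypothesis.

**(D$_q$)** Some solution leaves at least $q$ berths empty, and for every ordered pair $(i,j)$ of distinct ships there are stays of $i$ and $j$ with $r_i\le l_j$.

Theorems 1 and 2 of [6] assume (D$_1$) and (D$_2$), respectively.

As in [6], let $\sigma_i$ be the last period in which ship $i$ arrives in some solution, and let $\tau_i$ be the first period in which it departs in some solution. Suppose that a solution has an empty berth. We can then *isolate* ship $i$: move it to that berth, set $y_{ij}=y_{ji}=0$ for all $j\ne i$, and set $z=e_p$. An isolated ship can take any of its stays, with no other variable changed. Hence

$$\sigma_i=\max\{t: s_t+a_i\le e_p\},\qquad \tau_i=\min\{t: s_1+a_i\le e_t\}.$$

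**Theorem 1.** *Assume (D$_1$) and $a_i<\mu$ for all $i\in N$. Then (2)–(4), together with*

$$wl_{it}=0\quad(i\in N,\ t>\sigma_i),\qquad wr_{it}=0\quad(i\in N,\ t<\tau_i),\tag{Z}$$

*form a minimal equation system for $P$.*

The condition $a_i<\mu$ is not stated in [6], but it costs no generality. If $n\ge2$ and the attention times are positive, it follows from (D$_1$), which gives $a_i+a_j\le\mu$. If $a_i=\mu$, then $l_i=s_1$ holds on $P$ and is not implied by the system, so the conclusion is false.

The following lemma gives both of our theorems. Fix sets of stays $R_i\subseteq S_i$ for $i\in N$. Call an ordered pair $(i,j)$ of distinct ships *blocked* if there are no stays in $R_i$ and $R_j$ with $r_i\le l_j$.

**Lemma 1.** *Let $X$ be the set of solutions with $u_i\in R_i$ for all $i$, and suppose that some member of $X$ leaves a berth empty. Then $\operatorname{aff}X$ is the affine space $A$ defined by (2) and*

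$$u_i\in\operatorname{aff}R_i\quad(i\in N),\qquad y_{ij}=0\quad((i,j)\text{ blocked}).$$

*In particular, if $b$ pairs are blocked, then $\dim X=n(m-1)+n(n-1)+1+\sum_i\dim R_i-b$.*

*Proof.* Clearly $X\subseteq A$, so it suffices to show that a linear function $f$ that is constant on $X$ is constant on $A$. Fix $v\in X$ with an empty berth and with $z=e_p$. Each change below starts from $v$ and remains in $X$.

1. *Makespan.* Increase $z$. This shows that $z$ has coefficient $0$ in $f$.

2. *Berths.* Given $i$ and $k\ne k'$, relabel the berths so that $i$ is in $k$ and $k'$ is empty. Now move $i$ to $k'$ and change nothing else. Thus $x_{ik}$ and $x_{ik'}$ have the same coefficient. By (2), the $x$-part of $f$ is constant on $A$.

3. *Stays.* Isolate $i$ and let its stay range over $R_i$. The $u_i$-part of $f$ is constant on $R_i$, hence on $\operatorname{aff}R_i$.

4. *Order.* By steps 1–3, $f=\text{const}+\sum\beta_{ij}y_{ij}$ on $A$. If $y_{ij}=1$ in $v$, move $i$ to the empty berth and reset $y_{ij}$ to $0$. This gives $\beta_{ij}=0$.

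   If $y_{ij}=0$ in $v$ and $(i,j)$ is not blocked, move both ships to the empty berth, with stays from $R_i$ and $R_j$ such that $r_i\le l_j$. Set $y_{ij}=1$, and set all other $y$-variables involving $i$ or $j$ to $0$. Apart from $y_{ij}$, every $y$-variable that changed was $1$ in $v$, and so has coefficient $0$. Again $\beta_{ij}=0$.

The remaining $y$-variables are those of blocked pairs, and they vanish on $A$. ∎

*Proof of Theorem 1.* The equations hold on $P$. They are linearly independent, because (2)–(4) involve disjoint sets of variables and each of them contains a variable not fixed by (Z).

Apply Lemma 1 with $R_i=S_i$ for all $i$. No pair is blocked, so it remains to show that $\operatorname{aff}S_i$ is defined by the equations (3), (4), and (Z) of ship $i$. Drop the index $i$. These equations define an affine space of dimension

$$d=(2+2p)-2-(p-\sigma)-(\tau-1)=p+\sigma-\tau+1.$$

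Since $a<\mu$, for small $\varepsilon>0$ the following are $d$ stays:

$$(s_t,e_p)\quad(1\le t\le\sigma),\qquad (s_1,e_t)\quad(\tau\le t<p),\qquad (s_1,e_p-\varepsilon).\tag{L}$$

They are affinely independent. Indeed, $(s_1,e_p)$ and $(s_1,e_p-\varepsilon)$ are distinct, and each of the others has a $wl$- or $wr$-coordinate that is nonzero for that stay alone. All of them satisfy $l=\sum_t s_t\,wl_t$, whereas the stay $(s_1+\varepsilon,e_p)$ does not. This gives $d+1$ affinely independent stays, as required. ∎

We now turn to the reinforced tide constraints. Using (3) and (4), inequalities (16)–(19) of [6] can be written as

$$
\begin{aligned}
l_i&\ge\textstyle\sum_t s_t\,wl_{it},&&(16)\qquad\qquad & l_i&\le\textstyle\sum_t e_t\,wl_{it},&&(17)\\
r_i&\ge\textstyle\sum_t s_t\,wr_{it},&&(18) & r_i&\le\textstyle\sum_t e_t\,wr_{it}.&&(19)
\end{aligned}
$$

They are valid, since they say that each endpoint of a stay lies in its selected period. Theorem 2 of [6] asserts that all four induce facets whenever (D$_2$) holds. If $a_i=\mu$, then ship $i$ has only one stay, so each inequality is tight everywhere or nowhere and none induces a facet. The next theorem settles all other cases.

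**Theorem 2.** *Assume (D$_2$), fix $i\in N$ with $a_i<\mu$, and write $\sigma=\sigma_i$ and $\tau=\tau_i$.*

*(a) Inequality (16) induces a facet of $P$ if and only if $s_1+a_j\le s_\sigma$ for all $j\ne i$.*

*(b) Inequality (17) induces a facet of $P$ if and only if*

$$e_\sigma+a_i\le e_p,\qquad e_1+a_i\le e_\tau,\qquad e_1+a_i<e_p,\tag{C}$$

*and $H$ meets $[e_1+a_i,\ e_p-a_j]$ for all $j\ne i$.*

*(c) Inequality (18) induces a facet of $P$ if and only if*

$$s_1+a_i\le s_\tau,\qquad s_\sigma+a_i\le s_p,\qquad s_1+a_i<s_p,$$

*and $H$ meets $[s_1+a_j,\ s_p-a_i]$ for all $j\ne i$.*

*(d) Inequality (19) induces a facet of $P$ if and only if $e_\tau+a_j\le e_p$ for all $j\ne i$.*

*Proof.* Fix one of the inequalities. Let $F$ be its face, let $R\subsetneq S_i$ be the set of stays at which it is tight, and let $d=\dim S_i\ge 2$. Since $R$ lies in a hyperplane that does not contain $S_i$, we have $\dim R\le d-1$.

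Suppose that $R\ne\emptyset$. Take a solution with two empty berths, isolate $i$ in one of them, and give it a stay from $R$. A berth is still empty, so Lemma 1 applies with $R_i=R$ and $R_j=S_j$ for $j\neq i$. Comparing with Lemma 1 for $P$ gives

$$\dim P-\dim F=(d-\dim R)+b,$$

where $b$ counts the blocked pairs, all of which involve $i$. If $R=\emptyset$, then $F=\emptyset$. In either case,

$$F\text{ is a facet}\iff \dim R=d-1\text{ and no pair }(i,j)\text{ or }(j,i)\text{ is blocked}.\tag{$*$}$$

(a) Here $R$ consists of the stays that begin at some $s_t$. It contains the list (L), so $\dim R=d-1$. Any stay of $i$ can be extended to begin at $s_1$, so by (D$_2$) no pair $(i,j)$ is blocked. The latest arrival in $R$ is $s_\sigma$, so $(j,i)$ is unblocked exactly when $j$ can depart by time $s_\sigma$. This is possible if and only if $(s_1,s_\sigma)$ is a stay of $j$, that is, $s_1+a_j\le s_\sigma$.

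(b) Here $R$ consists of the stays that begin at some $e_t$. If (C) holds, then replacing every arrival $s_t$ in (L) by $e_t$ gives $d$ members of $R$. They are affinely independent for the same reason as before, so $\dim R=d-1$.

Conversely, $R$ lies in the hyperplane $K$ of $\operatorname{aff}S_i$ defined by $l_i=\sum_t e_t\,wl_{it}$. If the first, second, or third condition in (C) fails, then all of $R$ satisfies

$$wl_{i\sigma}=0,\qquad wr_{i\tau}=0,\qquad\text{or}\qquad r_i=e_p,$$

respectively. None of these equations holds throughout $K$, because the equation of $K$ only determines $l_i$ from the other coordinates. Hence $\dim R\le d-2$.

Now assume (C). The stay $(e_\sigma,e_p)\in R$ begins no earlier than any stay of $i$, so by (D$_2$) no pair $(j,i)$ is blocked. If $(i,j)$ is unblocked, then the departure time of $i$ in a witnessing pair of stays lies in $H\cap[e_1+a_i,\,e_p-a_j]$. Conversely, for any $h$ in this set, the stays $(e_1,h)$ and $(h,e_p)$ show that $(i,j)$ is unblocked.

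(c), (d) The right-hand side of $(*)$ refers only to stays. Reflect time about the midpoint of $[s_1,e_p]$, so that arrivals and departures are exchanged. This preserves (D$_2$) and the dimensions of sets of stays, and it reverses blocked pairs. It turns (18) into (17) and (19) into (16). The parts of $s_1,e_1,s_\sigma,e_\sigma,e_\tau,e_p$ are now played by the mirror images of $e_p,s_p,e_\tau,s_\tau,s_\sigma,s_1$, respectively. Thus (b) gives (c), and (a) gives (d). ∎

## 4. Examples

The following instances show that the conditions in Theorem 2 do not follow from (D$_2$). Both have $n=2$ and $m=3$. In both, the two ships fit in one berth in either order, so (D$_2$) holds.

**Example 1.** Take the single period $[0,10]$ and $a_1=a_2=1$. By Theorem 2, none of (16)–(19) induces a facet. For instance, (16) reads $l_1\ge0$, which is strictly dominated by the valid inequality $l_1\ge y_{21}$.

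**Example 2.** A long horizon does not repair the statement. We borrow the data $s_t=10t$, $e_t=10t+2$, and $a_1=a_2=31$ from an illustration in [6], and take any $p\ge8$. The stays $(10,41)$ and $(50,81)$ witness (D$_2$), and we have $\sigma_i=p-3$ and $\tau_i=4$.

Inequalities (16) and (19) induce facets. Inequalities (17) and (18) do not, because $e_1+31>e_4$ and $s_1+31>s_4$. For (17) this can be seen directly. A ship that departs in period 4 must have arrived by time 11, so the stronger inequality

$$l_i+wr_{i4}\le\sum_t e_t\,wl_{it}$$

is valid. If both attention times are lowered to $30$, then all four inequalities induce facets.

This example also explains why we worked from the definitions of $\sigma_i$ and $\tau_i$, rather than from the closed formulas printed after them in [6]. For attention time $31$ those formulas give $\tau_i=5$, although the stay $(10,41)$ ends in period 4.

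## 5. Concluding remarks

With one empty berth available, the affine hull of the formulation splits into separate blocks for the berth assignments, the orderings, the makespan, and the stays of each ship. The dimension theorem then comes down to the list (L). With a second empty berth, the same lemma and the same list decide when the reinforced tide constraints induce facets.

We have not treated Theorems 3–6 of [6]. The derivation of $(*)$ applies under (D$_2$) to any valid inequality in the stay variables of one ship that is not tight on all of $P$, so it can be used to test further families of that kind. It would be interesting to know whether the stronger inequalities in Section 4 also improve running times.

## References

[1] Barros, V.H., Costa, T.S., Oliveira, A.C., Lorena, L.A., 2011. Model and heuristic for berth allocation in tidal bulk ports with stock level constraints. Computers & Industrial Engineering 60, 606–613.

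[2] Bierwirth, C., Meisel, F., 2010. A survey of berth allocation and quay crane scheduling problems in container terminals. European Journal of Operational Research 202, 615–627.

[3] Coll, P., Marenco, J., Méndez-Díaz, I., Zabala, P., 2002. Facets of the graph coloring polytope. Annals of Operations Research 116, 79–90.

[4] Delle Donne, D., Marenco, J., 2019. New facets and facet-generating procedures for the orientation model for vertex coloring problems. Preprint, Optimization Online.

[5] Du, Y., Chen, Q., Lam, J.S.L., Xu, Y., Cao, J.X., 2015. Modeling the impacts of tides and the virtual arrival policy in berth allocation. Transportation Science 49, 939–956.

[6] Marenco, J., 2025. A polyhedral study of the berth allocation problem with tides. Procedia Computer Science 273, 14–21. doi:10.1016/j.procs.2025.10.275.

[7] Marenco, J., Wagler, A., 2003. Chromatic scheduling polytopes coming from the bandwidth allocation problem in point-to-multipoint radio access systems. ZIB-Report 03-39.

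[8] Nemhauser, G.L., Wolsey, L.A., 1988. Integer and Combinatorial Optimization. Wiley, New York.

[9] Xu, D., Li, C.L., Leung, J.Y.T., 2012. Berth allocation with time-dependent physical limitations on vessels. European Journal of Operational Research 216, 47–56.
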